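# Effort Maximization in Lottery Contests with Uncertain Costs: Tight Limits on Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the designer of a lottery contest knows the players' linear effort costs, the effort-maximizing weights have a closed form. We determine how far this tractability extends when she must fix the weights before one of $m$ cost scenarios is drawn and revealed to the $n$ players. Costs may be correlated across players. With two scenarios, exact maximization is already NP-hard, and the optimal contest need not have three active players. In general, let $\Delta$ be the largest cost ratio within a scenario, and let $\mu=\min\{m,1+\lfloor\log_2\Delta\rfloor\}$. We give a polynomial-time algorithm with approximation ratio $O(\min\{\mu,\sqrt{\mu n},n^2\})$. Unless P = NP, the resulting exponent of $n$ is optimal in every regime $\mu\le n^t$ with fixed $t>0$. For large fixed $\Delta$, the order $\log\Delta$ is optimal under the same assumption.

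JEL Classification: C63, C72, D72

Keywords: Biased contests, effort maximization, uncertain costs, hardness of approximation

# 1 Introduction

A contest between unequal opponents tends to generate little effort, and its organizer can respond by weighting the contestants' efforts differently. Bid preferences in procurement and handicaps in sports are familiar examples. Such rules are usually set in advance, and the contestants often know more about each other's current strength than the organizer did when she wrote them.

For known costs the design problem is well understood. Franke, Kanzow, Leininger and Väh [8] proved that optimal weights exist in the $n$-player lottery contest, and that at least three players are active under them if $n\ge3$. Their algorithm searches through exponentially many sets of players, and they conjectured that one explicit set is always optimal. The journal version [7] removes the search and gives the solution in closed form. Fu and Wu [10] extend the analysis, including the three-player theorem, to concave impact functions. Franke, Leininger and Wasser [9] add head starts. Drugov and Ryvkin [6] study the effect of a bias on two ex ante symmetric players whose types the designer may not know.

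We ask whether the solution of [7, 8] can be extended to a designer who knows only a finite distribution of the cost vector. The players observe the realized costs, so they play exactly the game of [8]. Only the designer's objective changes, from total effort to its expectation.

Two scenarios suffice to break both the efficient solution and the three-player theorem. Exact maximization becomes NP-hard, and for every $n\ge 3$ there is an instance whose optimal weights activate only two players.

Our main result determines how well the general problem can be approximated. Suppose that there are $m$ scenarios and that costs within a scenario differ by at most a factor $\Delta$. Put $L=1+\lfloor\log_2\Delta\rfloor$ and $\mu=\min\{m,L\}$. We achieve the following approximation ratios in polynomial time.

| Range | $\mu\le n$ | $n\le\mu\le n^3$ | $\mu\ge n^3$ |
|---|---|---|---|
| Ratio | $O(\mu)$ | $O(\sqrt{\mu n})$ | $O(n^2)$ |

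For each fixed $t>0$, the table gives a power of $n$ on the instances with $\mu\le n^t$. Lowering its exponent by any constant is NP-hard. The ratio $O(n^2)$ is attained by a contest that admits only two players. Hence, on unrestricted instances, no efficient method has a substantially better guarantee than choosing a good pair, unless P = NP.

These polynomial lower bounds use very large cost ratios, as the table shows they must. We therefore also prove that the order $\log\Delta$ is optimal when $\Delta$ is a large constant. All our constructions use costs that are correlated across players.

We know of no earlier hardness result for this design problem. Recent complexity results for Tullock contests, such as He et al. [13], concern the computation of equilibria, which is easy here. The closest problem we know is the choice of multiplicative boosts in second-price auctions, shown to be NP-hard by Golrezaei et al. [11].

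Several of our tools come from the literature on pricing. Briest and Krysta [2] encode independent sets by geometrically separated scales, and Chalermsook, Laekhanukit and Nanongkai [3, 4] obtain tight bounds through graph products. One step of our algorithm combines logarithmic grouping, as in Guruswami et al. [12], with random bipartitions, as in Balcan and Blum [1]. Contests differ from pricing because only relative weights matter, and because any opponent can provide the competition that makes a strong player work. The intermediate ratio $\sqrt{\mu n}$ arises from these two features.

Section 2 describes the model, and Section 3 treats two scenarios. Section 4 proves the lower bounds for approximation, and Section 5 gives the matching algorithm. One proof is deferred to the appendix.

Notation: We write $z_+=\max\{z,0\}$, $h(p)=p(1-p)$ and $\varphi(z)=\min\{z,1/z\}$. Graphs are simple, and $\iota(G)$ is the size of a largest independent set of $G$.

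# 2 The Contest Game with Uncertain Costs

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of players, and let $S$ be a set of $m$ scenarios. Scenario $s$ has probability $\pi_s>0$ and marginal costs $\beta_{is}>0$. The designer chooses weights $\alpha\in(0,\infty)^n$. The players then observe $s$ and choose efforts $x_i\ge0$. Player $i$ receives

$$\frac{\alpha_ix_i}{\sum_j\alpha_jx_j}-\beta_{is}x_i,$$

or zero if all efforts vanish.

We call $v_{is}=\pi_s/\beta_{is}$ the *value* and $y_{is}=\alpha_iv_{is}$ the *strength* of player $i$ in scenario $s$. Every positive matrix of values arises from equally likely scenarios, so we specify instances by their values. In this notation, the known description of the equilibrium [8, Theorems 2.1 and 2.2], see also Stein [16], reads as follows.

**Theorem 2.1** *Each scenario $s$ has a unique pure Nash equilibrium. Its winning probabilities are*

$$p_{is}=(1-\lambda_s/y_{is})_+,$$

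*where $\lambda_s>0$ is determined by $\sum_ip_{is}=1$. Its efforts satisfy*

$$\pi_sx_{is}=v_{is}h(p_{is})=\lambda_sp_{is}/\alpha_i. \tag{1}$$

From now on, "effort" means the probability-weighted quantity (1). Player $i$ is *active* in $s$ if $p_{is}>0$. The designer's problem is

$$\mathrm{OPT}=\sup_{\alpha\in(0,\infty)^n}f(\alpha),\qquad f(\alpha)=\sum_{s\in S}\sum_{i\in N}v_{is}h(p_{is}). \tag{2}$$

For $m=1$ this is the problem of [8]. We put

$$\Delta=\max_{s,i,j}\frac{v_{is}}{v_{js}},\qquad L=1+\lfloor\log_2\Delta\rfloor,$$

so that $\Delta<2^L$.

The input consists of rational numbers in binary. For rational weights, $f(\alpha)$ can be computed in polynomial time by sorting the strengths. To *approximate* (2) *within* $\rho$ means to compute a number in $[\mathrm{OPT}/\rho,\mathrm{OPT}]$. Lower bounds for this task also apply to finding approximately optimal weights.

The following estimates are used throughout.

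**Lemma 2.2** *Fix a scenario and suppress its index. Let $r_i=\max_{j\ne i}y_j$.*

*(a) We have $y_ir_i/(y_i+r_i)\le\lambda<r_i$ and $1-r_i/y_i\le p_i\le y_i/(y_i+r_i)$.*

*(b) We have $h(p_i)\le\varphi(y_i/r_i)$.*

*(c) Let $j\ne i$, and suppose that $y_l\le y_i/2$ for all $l\notin\{i,j\}$. Then, with $z=y_i/y_j$,*

$$h(p_i)\ge\frac{z}{(1+z)^2}\ge\frac{\varphi(z)}4 .$$

*(d) The total effort of any group of players is at most the largest value in that group.*

**Proof.** (a) Choose $j\ne i$ with $y_j=r_i$. Then $1\ge p_i+p_j\ge2-\lambda(1/y_i+1/r_i)$, which gives the lower bound on $\lambda$. Since $p_i<1$, some other player is active, so $\lambda<r_i$. The bounds on $p_i$ follow.

(b) Combine (a) with $h(p)\le\min\{p,1-p\}$.

(c) If $y_j\ge y_i$, then $\lambda\ge y_i/2$ by (a). Only $i$ and $j$ are active, and $p_i=z/(1+z)$. If $y_j<y_i$, then $\sum_l(1-y_i/(2y_l))_+<1$, so $\lambda<y_i/2$. Together with (a), this gives $1/2<p_i\le z/(1+z)$. The claim follows because $h$ decreases on $[1/2,1]$.

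(d) Use $h(p)\le p$ and $\sum_ip_i=1$. □

Suppose that weights are given on a set $P$ of at least two players. By Lemma 2.2 (a), the other players are inactive in every scenario if they receive the weight

$$\frac{\min_{j\in P,\,s\in S}y_{js}}{2\max_{i,s}v_{is}}.$$

The equilibrium is then that of the contest among $P$. We say that the other players are *excluded*.

# 3 Effort Maximization: Two Scenarios

The search over subsets in [8, Algorithm 4.5] turned out to be unnecessary for known costs [7]. With a second scenario, the choice of active players can encode a partition problem.

**Theorem 3.1** *Deciding whether* $\mathrm{OPT}$ *is at least a given rational number is NP-hard, even for two equally likely scenarios.*

The proof is in Appendix A. The three-player theorem [8, Theorem 4.9] also fails with two scenarios.

**Example 3.2** Let $n\ge3$ and $\varepsilon=1/1000$. The values in the two scenarios are $(1,1)$ for player 1, $(\varepsilon,4\varepsilon)$ for player 2, and $(\varepsilon^2,\varepsilon)$ for every other player. We show that optimal weights exist and that, under all of them, only players 1 and 2 are ever active.

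Normalize $\alpha_1=1$ and put $z=\varepsilon\alpha_2$. If the players $i\ge3$ are excluded, then $f$ is continuous in $z$ and tends to zero as $z\to0$ or $z\to\infty$. It therefore has a maximum, and the choice $z=1/2$ shows that this maximum exceeds $4/9$.

Now take any $\alpha$ with $f(\alpha)\ge4/9$. The players other than 1 contribute at most $5\varepsilon$. Hence, in both scenarios,

$$h(p_{1s})\ge\tfrac49-\tfrac14-5\varepsilon>\tfrac3{16},\qquad\text{so}\qquad \tfrac14<p_{1s}<\tfrac34 .$$

For $i\ge3$, Lemma 2.2 (a) gives $y_{i2}<3$. Thus $y_{i1}<3\varepsilon<1-p_{11}=\lambda_1$, and these players are inactive in scenario 1. It follows that $p_{11}=1/(1+z)$ and $z>1/3$.

In scenario 2, player 1 is active, and so is the stronger player 2. Suppose that the others win with total probability $\eta>0$. Then

$$1-p_{12}=(1+\eta)\frac{4z}{1+4z},\qquad 1-p_{22}=\frac{1+\eta}{1+4z}.$$

Excluding them raises $p_{12}$ by at least $4\eta/7$, to a number below $3/7$. Since $h'\ge1/7$ on $[0,3/7]$, the effort of player 1 rises by at least $4\eta/49$. The effort of player 2 falls by at most $4\varepsilon\eta$, and the excluded players contributed at most $\varepsilon\eta$. Exclusion therefore strictly increases $f$. ◇

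# 4 Effort Maximization: Lower Bounds for Approximation

We use two known results about a graph $G$ with $q$ vertices. Part (a) is due to Zuckerman [17]. Part (b) is the independent-set consequence of the 2-to-2 games theorem [5, 14, 15].

**Theorem 4.1** *For every sufficiently small fixed $\delta>0$, the following tasks are NP-hard:*

*(a) approximating $\iota(G)$ within $q^{1-\delta}$;*

*(b) distinguishing $\iota(G)\ge(1-1/\sqrt2-\delta)q$ from $\iota(G)\le\delta q$.*

In both reductions below, each scenario has one player whose value is much larger than all others. He exerts substantial effort only if his strongest opponent is about as strong as he is. Each scenario designates an opponent for him, and the scenarios in which this intended match occurs correspond to independent sets. The main task is to limit the effort obtainable from unintended matches.

We begin with bounded cost ratios.

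**Theorem 4.2** *For every sufficiently large fixed integer $L_0$, it is NP-hard to approximate* (2) *within $L_0/400$ on instances with $L\le L_0$.*

**Proof.** Let $G=(V,E)$ have $q\ge2$ vertices. Assume $L_0\ge400$, and put $\ell=\lfloor L_0/3\rfloor$ and $\theta=2^{-\ell}\ell^{-3}$. The players are the vertices and one additional player $0$. The scenarios are the pairs $s=(w,\sigma)\in V\times\{1,\dots,\ell\}$, with values

$$v_{is}=\begin{cases}1,&i=0,\\ \theta,&i=w,\\ \theta\ell^22^\sigma,&i\text{ adjacent to }w,\\ \theta2^{\sigma-\ell-1},&\text{otherwise.}\end{cases}$$

Vertex players have values at most $1/\ell$. Moreover, $\Delta\le4^\ell\ell^3<2^{3\ell}$, so $L\le L_0$. We claim that

$$\frac{\ell\,\iota(G)}4\le\mathrm{OPT}\le\frac{\ell\,\iota(G)}4+6q. \tag{3}$$

For the lower bound, let $I$ be a largest independent set. Put $\alpha_0=1$ and $\alpha_w=1/\theta$ for $w\in I$, and exclude the rest. By Lemma 2.2 (c), player 0 exerts effort $1/4$ in every scenario $(w,\sigma)$ with $w\in I$.

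For the upper bound, take any weights and normalize $\alpha_0=1$. By Lemma 2.2 (d), the vertex players contribute at most $q$ in total. In scenario $(w,\sigma)$, the strongest opponent of player 0 has strength

$$r=\max\{\theta\alpha_w,\,2^\sigma\zeta_w\},$$

where $\zeta_w>0$ does not depend on $\sigma$. The effort of player 0 is at most $\min\{\varphi(r),1/4\}$. We sum it over three classes of scenarios.

First, those with $r=2^\sigma\zeta_w$ contribute at most $4q$, because $\sum_{\sigma\in\mathbb Z}\varphi(2^\sigma\zeta_w)\le4$. Second, those with $r\notin(1/\ell,\ell)$ contribute at most $q$.

All remaining scenarios have $r=\theta\alpha_w\in(1/\ell,\ell)$. Their vertices form an independent set. Indeed, if two of them, $w$ and $w'$, were adjacent, then $w'$ would have strength greater than $\ell$ in every scenario $(w,\sigma)$. This class therefore contributes at most $\ell\,\iota(G)/4$, and (3) follows.

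Apply Theorem 4.1 (b) with $\delta=1/\ell$. In its first case $\iota(G)\ge q/4$, so $\mathrm{OPT}\ge\ell q/16$. In its second case $\mathrm{OPT}\le25q/4$. The ratio of these bounds is $\ell/100>L_0/400$. □

To obtain a gap larger than $n$, we need many high-value players who also obstruct one another.

**Proposition 4.3** *Fix integers $a\ge0$ and $b\ge1$. Given a graph $G$ with $q\ge2$ vertices and an integer $n\ge q^a+q^b$, one can construct, in time polynomial in $n$, an instance with $n$ players, $m=q^{2a+b}$ scenarios and $L=O(m\log m)$, such that*

$$\tfrac14\,q^a\,\iota(G)^{a+b}\le\mathrm{OPT}\le q^a\bigl(\iota(G)^{a+b}+bq+3\bigr). \tag{4}$$

**Proof.** Write $G=(V,E)$ and $\iota=\iota(G)$. Call two tuples in $V^k$ *adjacent* if they are adjacent in $G$ in at least one coordinate. A set of pairwise nonadjacent tuples has at most $\iota^k$ elements, since each coordinate projection is independent.

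*Construction.* The players are disjoint copies $U$ of $V^a$ and $W$ of $V^b$, together with $n-q^a-q^b$ further players. Put

$$T=q^a,\qquad B=q^{a+b},\qquad D=(B+1)T,\qquad Q=4m^2 .$$

Identify $U$ with $\{1,\dots,T\}$. Fix a map $\sigma\mapsto w(\sigma)$ from $\{1,\dots,B\}$ to $W$ that takes every value $T$ times. The scenarios are the pairs $s=(u,\sigma)\in U\times\{1,\dots,B\}$. Writing $w=w(\sigma)$, define

$$c_{is}=\begin{cases}0,&i\in\{u,w\},\\ \sigma,&i\in U,\ i<u,\ i\text{ adjacent to }u,\\ \sigma+D,&i\in W,\ i\text{ adjacent to }w,\\ \sigma-D,&\text{otherwise.}\end{cases}$$

In all cases $c_{is}\ge\sigma-D\ge1-D$. Let $\gamma_i=(B+1)i$ for $i\in U$ and $\gamma_i=-D$ for $i\notin U$. The values are

$$v_{is}=Q^{\,c_{is}+\gamma_i-\gamma_u}.$$

Thus $v_{us}=1$. Every other exponent is at most $-1$:

- For $i\in U$ with $i<u$, it is at most $B-(B+1)$.
- For $i\in U$ with $i>u$, it is at most $B-D+(B+1)(T-1)$.
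- For $i\notin U$, it is at most $(B+D)-D-(B+1)$.

All exponents exceed $-3D$, and $D\le2m$. Hence $L=O(m\log m)$, and the instance has polynomial size.

Write the weights as $\alpha_i=Q^{z_i-\gamma_i}$ with $z_i\in\mathbb R$. Up to a common factor, the strengths in scenario $s$ are $Q^{z_i+c_{is}}$.

*Lower bound.* Let $I$ be a largest independent set. Put $z_i=0$ on $I^a\subseteq U$ and on $I^b\subseteq W$, and exclude everyone else. There are $T\iota^{a+b}$ scenarios with $u\in I^a$ and $w\in I^b$. In each of them, $u$ and $w$ are equally strong, and every other admitted player has $c_{is}=\sigma-D\le-1$. By Lemma 2.2 (c), player $u$ exerts effort $1/4$.

*Upper bound.* Fix arbitrary weights. For $s=(u,\sigma)$, put

$$H_s=\max_{i\ne u}(z_i+c_{is}),$$

and call $s$ *close* if $|H_s-z_u|<1/2$. By Lemma 2.2 (b) and (d), a scenario that is not close contributes at most $Q^{-1/2}+Q^{-1}\le1/m$. A close scenario contributes at most 1. It therefore suffices to show that there are at most $T(bq+2)+T\iota^{a+b}$ close scenarios.

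First consider the scenarios in which $H_s$ is attained by a player $i\ne w$. We claim that, for fixed $u$, the difference $H_s-\sigma$ takes at most $bq+2$ values on them.

1. Suppose that $i\in U$. Then $H_s-\sigma=\max_{j\in U\setminus\{u\}}(z_j+c_{js}-\sigma)$, which does not depend on $\sigma$.
2. Suppose that $i\notin U$ and $c_{is}=\sigma-D$. Every player has $c_{js}\ge\sigma-D$, so $z_i=\max_{j\notin U}z_j$. Hence $H_s-\sigma=\max_{j\notin U}z_j-D$.
3. Suppose that $i\in W$ is adjacent to $w$ in coordinate $k$. Then so is every $j\in W$ with $j_k=i_k$. Hence $H_s-\sigma=D+\max\{z_j: j\in W,\ j_k=i_k\}$. There are at most $bq$ choices of $(k,i_k)$.

For fixed $u$ and a fixed value of $H_s-\sigma$, at most one integer $\sigma$ satisfies $|H_s-z_u|<1/2$. Thus at most $T(bq+2)$ close scenarios are of this kind.

In every other close scenario,

$$H_s=z_w\qquad\text{and}\qquad|z_w-z_u|<\tfrac12. \tag{5}$$

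Let $R$ be the set of pairs $(u,w)$ that occur in these scenarios. Each pair accounts for at most $T$ scenarios, so it remains to prove $|R|\le\iota^{a+b}$.

Let $(u,w),(u',w')\in R$. Then $z_{u'}\le z_w+D-1$. For $u'\ne u$ this follows from $H_s=z_w$ and $c_{u's}\ge1-D$. For $u'=u$ it follows from (5) and $D\ge2$. Consequently,

$$z_{w'}<z_{u'}+\tfrac12<z_w+D.$$

If $w$ and $w'$ were adjacent, then (5) for the pair $(u',w')$ would give $z_w+D+1\le z_{w'}$, a contradiction. So at most $\iota^b$ players of $W$ occur in $R$.

Finally, let $(u,w),(u',w)\in R$ with $u'<u$. If $u$ and $u'$ were adjacent, then (5) for $(u,w)$ would give $z_{u'}+1\le z_w$. This contradicts (5) for $(u',w)$. Each $w$ is therefore paired with at most $\iota^a$ players of $U$, and $|R|\le\iota^{a+b}$. □

Varying $a$ and $b$ gives a lower bound in every polynomial regime. For $t>0$, put

$$\tau(t)=\min\Bigl\{t,\ \frac{1+t}2,\ 2\Bigr\}.$$

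**Theorem 4.4** *Fix $t>0$ and $0<\varepsilon<\tau(t)$. It is NP-hard to approximate* (2) *within $n^{\tau(t)-\varepsilon}$, even on instances that satisfy both $m\le n^t$ and $L\le n^t$.*

**Proof.** Put $k=\lceil5/\varepsilon\rceil$ and $k'=\lfloor tk\rfloor-1\ge4$, and choose

$$b=\min\{k,k'\},\qquad a=\min\Bigl\{k,\Bigl\lfloor\frac{k'-b}2\Bigr\rfloor\Bigr\}.$$

Then $2a+b\le tk-1$. If $k'\le k$, then $a+b=k'>tk-2$. Otherwise $b=k$, and either $a=k$ or $a>(tk-k-3)/2$. In every case,

$$a+b\ge\tau(t)k-2.$$

Apply Proposition 4.3 with $n=2q^k$. Then $m\le n^t/q$, so $L=O(m\log m)$ is at most $n^t$ for large $q$. By (4), an approximation within $n^{\tau(t)-\varepsilon}$ determines $\iota(G)^{a+b}$ within a factor

$$4(bq+4)\,n^{\tau(t)-\varepsilon}=O\bigl(q^{\tau(t)k-\varepsilon k+1}\bigr)=O\bigl(q^{a+b-2}\bigr).$$

For large $q$, it therefore determines $\iota(G)$ within $q^{1-1/(a+b)}$. Since $a$ and $b$ are constants, this is NP-hard by Theorem 4.1 (a). □

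# 5 Effort Maximization: Computation of an Approximate Solution

We now match the bounds of Section 4. In each scenario $s$, choose a player of largest value $M_s$ and call him the *favorite*. Among the other players, choose one of largest value $M'_s$ and call him the *runner-up*. For an integer $d\ge0$, let

$$S_i^d=\{s\in S:\ i\text{ is the favorite in }s\text{ and }M_s\ge2^{d+1}M'_s\}.$$

For $i\ne j$ and $S'\subseteq S$, define

$$e_{ij}(S')=\sup_{z>0}\sum_{s\in S'}v_{is}\,\varphi\Bigl(\frac{zv_{is}}{v_{js}}\Bigr). \tag{6}$$

**Lemma 5.1** *If $S'\ne\emptyset$, the supremum in* (6) *is attained at $z=v_{js}/v_{is}$ for some $s\in S'$. Under any weights, the total effort of player $i$ in the scenarios of $S'$ is at most $\sum_{j\ne i}e_{ij}(S')$.*

**Proof.** Between consecutive points $v_{js}/v_{is}$, the sum in (6) is a nonnegative combination of $z$ and $1/z$, and hence convex. It increases before the first of these points and decreases after the last. This proves the first claim. For the second, Lemma 2.2 (b) gives $h(p_{is})\le\sum_{j\ne i}\varphi(y_{is}/y_{js})$. Multiply by $v_{is}$ and sum over $S'$. □

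The algorithm compares four families of weights.

**Algorithm 5.2**

(S.1) *Pairs.* For all $i\ne j$ and $s\in S$, form the candidate with $\alpha_j=1$ and $\alpha_i=v_{js}/v_{is}$ that excludes everyone else.

(S.2) *Two classes.* View the binary expansion of each $i\in N$ as a vector in $\{0,1\}^{\lceil\log_2(n+1)\rceil}$. For every vector $\omega$ in this space and every $k=0,\dots,L-1$, form the candidate with $\alpha_i=2^k$ if $\langle\omega,i\rangle$ is odd, and $\alpha_i=1$ otherwise.

(S.3) *One scenario per favorite.* Let $P=\{i<n:S_i^0\ne\emptyset\}$. For $i\in P$, choose $s(i)\in S_i^0$ with largest $M_s$. Form a candidate with $\alpha_i=1$ for $i\notin P$ and

$$\alpha_iv_{i,s(i)}=2\max_{j\ne i}\alpha_jv_{j,s(i)}\qquad\text{for all }i\in P. \tag{7}$$

(S.4) *A common opponent.* Put $d=\lceil\sqrt{nL}\rceil$. For $i\ne j$ with $S_i^d\ne\emptyset$, let $z_{ij}\in(2^{-L},1)$ be a maximizer for $e_{ij}(S_i^d)$ from Lemma 5.1. For $j\in N$ and $0\le k<\lceil L/d\rceil$, put

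$$P_{jk}=\{i\ne j:\ S_i^d\ne\emptyset,\ 2^{-(k+1)d}<z_{ij}\le2^{-kd}\}.$$

If $P_{jk}\ne\emptyset$, form the candidate with $\alpha_j=1$ and $\alpha_i=z_{ij}$ for $i\in P_{jk}$ that excludes everyone else.

(S.5) Return a candidate with the largest objective value $F$.

The system (7) is a shortest-path problem. For $i\in P$ and $j\ne i$, give the arc $(i,j)$ the multiplier $2v_{j,s(i)}/v_{i,s(i)}\in(0,1]$. Let $\alpha_i$ be the largest product of multipliers along a walk from $i$ to the nonempty set $N\setminus P$. Deleting a cycle cannot decrease the product, so the maximum is attained by a simple path. Splitting off the first arc gives (7), and the multiplicative form of Dijkstra's algorithm computes these weights.

Since $L$ is polynomially bounded in the input length, there are polynomially many candidates, each of polynomial size. Thus Algorithm 5.2 runs in polynomial time.

The next lemma reduces its analysis to the effort of clear favorites.

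**Lemma 5.3** *For all weights $\alpha$ and all integers $d\ge0$,*

$$f(\alpha)\le(3+25d)F+\sum_{i\in N}\sum_{s\in S_i^d}M_s\,h(p_{is}).$$

**Proof.** Step (S.2) includes the weights $(1,\dots,1)$. By (1), they produce total effort $\lambda_s$ in scenario $s$. By Lemma 2.2 (a), this is at least $M_sM'_s/(M_s+M'_s)$. Hence

$$\sum_{s:\,M_s<2M'_s}M_s+\sum_{s:\,M_s\ge2M'_s}M'_s\le3F. \tag{8}$$

For $k\ge0$, let $C_k$ be the set of scenarios with $2^{k+1}\le M_s/M'_s<2^{k+2}$. It is empty unless $k<L-1$. Fix $s\in C_k$. The binary vectors of its favorite and runner-up are distinct and nonzero, and therefore linearly independent modulo 2. For exactly one quarter of the vectors $\omega$, the favorite receives weight 1 and the runner-up receives weight $2^k$ by the parity rule of (S.2).

For these $\omega$, the runner-up is a strongest opponent of the favorite, and the ratio of their strengths lies in $[2,4)$. Lemma 2.2 (c) then gives an effort of at least $4M_s/25$. Averaging over $\omega$ yields

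$$\sum_{s\in C_k}M_s\le25F. \tag{9}$$

Now consider the given weights $\alpha$. By Lemma 2.2 (d), inequality (8) bounds all effort in scenarios with $M_s<2M'_s$, together with the effort of the non-favorites in the other scenarios. Inequality (9) for $k=0,\dots,d-1$ bounds the favorites' effort when $2\le M_s/M'_s<2^{d+1}$. What remains is the double sum in the statement. □

**Theorem 5.4** *Let $\mu=\min\{m,L\}$. Algorithm 5.2 returns weights whose value $F$ satisfies*

$$\mathrm{OPT}\le50\,\min\{\mu,\sqrt{\mu n},n^2\}\,F .$$

*Step* (S.1) *alone achieves the ratio $4\min\{m,n^2\}$.*

**Proof.** Fix arbitrary weights $\alpha$.

*The bounds $m$ and $n^2$.* By Lemmas 5.1 and 2.2 (c), the candidates of (S.1) give $e_{ij}(S)\le4F$ for all $i\ne j$. Since $v_{is}\le e_{ij}(S)$, we obtain $M_s\le4F$, and hence $f(\alpha)\le4mF$. By Lemma 5.1, the total effort of each player is at most $4nF$. Hence $f(\alpha)\le4n^2F$.

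*The bound $L$.* For $d=L-1$, all sets $S_i^d$ are empty. Lemma 5.3 gives $f(\alpha)\le25LF$.

*The bound $\sqrt{mn}$.* Let $\overline M_i=\max_{s\in S_i^0}M_s$, with $\overline M_i=0$ if $S_i^0$ is empty. By (7) and Lemma 2.2 (c), the candidate of (S.3) has value at least $\frac29\sum_{i<n}\overline M_i$. Together with $\overline M_n\le4F$, this gives $\sum_i\overline M_i\le9F$.

Under $\alpha$, the effort of player $i$ in the scenarios of $S_i^0$ is at most

$$\min\Bigl\{4nF,\ \tfrac14|S_i^0|\,\overline M_i\Bigr\}\le\sqrt{nF\,|S_i^0|\,\overline M_i}.$$

The sets $S_i^0$ are disjoint. Lemma 5.3 with $d=0$ and the Cauchy–Schwarz inequality therefore give

$$f(\alpha)\le3F+\sqrt{nF\cdot m\cdot9F}\le6\sqrt{mn}\,F .$$

*The bound $\sqrt{nL}$.* For $L<n$, this follows from the bound $25L$. Let $L\ge n$, put $d=\lceil\sqrt{nL}\rceil$, and consider the candidate of (S.4) for a set $P_{jk}$.

Take distinct $i,l\in P_{jk}$ and $s\in S_i^d$. We have $z_{lj}<2^dz_{ij}$ and $v_{ls}\le2^{-d-1}v_{is}$, so $l$ is at most half as strong as $i$ in scenario $s$. Lemma 2.2 (c) therefore applies to $i$ and $j$ in all these scenarios, and yields

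$$\sum_{i\in P_{jk}}e_{ij}(S_i^d)\le4F.$$

There are at most $n\lceil L/d\rceil$ such sets. By Lemmas 5.1 and 5.3,

$$f(\alpha)\le\bigl(3+25d+4n\lceil L/d\rceil\bigr)F\le\bigl(28+33\sqrt{nL}\bigr)F\le50\sqrt{nL}\,F,$$

where we used $2\le n\le\sqrt{nL}$. □

Combining Theorems 4.2, 4.4 and 5.4 gives the announced characterization.

**Corollary 5.5** *Assume* P $\ne$ NP.

*(a) Fix $t>0$. On instances with $\min\{m,L\}\le n^t$, problem* (2) *can be approximated in polynomial time within $O(n^{\tau(t)})$, but not within $n^{\tau(t)-\varepsilon}$ for any fixed $\varepsilon>0$.*

*(b) On instances whose cost ratios within each scenario are at most a fixed $\Delta_0$, the best approximation ratio achievable in polynomial time is $\Theta(\log\Delta_0)$ as $\Delta_0\to\infty$.*

# 6 Final Remarks

The closed-form solution of [7, 8] depends on the designer's knowledge of the costs. In our model the equilibrium is still unique and explicit in every scenario. The computational difficulty comes entirely from having to use the same weights in all of them.

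Several questions remain open. The reduction for two scenarios starts from a partition problem, so it does not rule out an approximation scheme for fixed $m$. Corollary 5.5 (a) determines the exponent of $n$ but leaves subpolynomial factors undetermined. Finally, our lower bounds use correlated costs, and we do not know the approximation threshold when the players' costs are independent.

# A Proof of Theorem 3.1

We first construct a player whom the designer wants either to exclude or to give a prescribed winning probability $a$ in scenario 2.

**Lemma A.1** *Let $0<a\le1/3$, and put*

$$\theta=\frac2{1+a},\qquad c_1=(\theta-1)^2+1,\qquad c_2=2(\theta-1).$$

*Then $c_1\ge c_2\ge1$. For $u>0$ and $p=(1-c_2u)_+$,*

$$u(1-c_1u)_++up\le p-\min\{p,|p-a|\}^2. \tag{10}$$

*At $u=1/\theta$, both sides equal $a$, and we have $p=a$ and $1-c_1u=a(\theta-1)$.*

**Proof.** We have $3/2\le\theta<2$ and $c_1-c_2=(\theta-2)^2$, which gives the first claim.

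If $u>1/c_1$, the left side of (10) equals $p-(1-u)p$. This is at most $p-p^2$, because either $p=0$ or $1-u\ge p$.

If $u\le1/c_1$, the identities $c_1+c_2=\theta^2$ and $2+c_2=2\theta$ show that the left side equals $p-(1-\theta u)^2$. Since $p-a=(1-a)(1-\theta u)$, this is at most $p-(p-a)^2$. The statements about $u=1/\theta$ follow by substitution. □

**Proof of Theorem 3.1.** We reduce from the following form of Partition. Given rationals $a_1,\dots,a_k\in(0,1/3]$ with sum 1, decide whether some subset has sum $1/2$. This form is NP-hard: to an arbitrary Partition instance, add two items equal to its total and rescale. The two new items must lie on opposite sides of any equal split.

Let $D$ be a common denominator of the $a_i$, and put

$$\delta=\frac1{2D},\qquad K=1+\frac{32(k+2)^3}{\delta^2}.$$

There are $k+2$ players:

- Player $0$ has values $(K,K)$.
- Player $*$ has values $(1/K,\,1/(2K))$.
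- Player $i\in\{1,\dots,k\}$ has values $(1/c_{i1},1/c_{i2})$, where $\theta_i,c_{i1},c_{i2}$ are the numbers of Lemma A.1 for $a=a_i$.

We show that $\mathrm{OPT}\ge(K+1)/2$ if and only if the partition exists.

Suppose that $\sum_{i\in I}a_i=1/2$, and put $\eta=\frac12-\sum_{i\in I}a_i(\theta_i-1)\in(0,\frac12)$. Choose

$$\alpha_0=\frac2K,\qquad\alpha_*=\frac K{1-\eta},\qquad\alpha_i=\theta_i\ \ (i\in I),\qquad\alpha_i=1\ \ (i\notin I).$$

At $\lambda_1=\lambda_2=1$, the winning probabilities are $(\frac12,\frac12)$ for player 0, $(\eta,0)$ for player $*$, $(a_i(\theta_i-1),a_i)$ for $i\in I$, and zero otherwise. They sum to 1 in each scenario, so they describe the equilibrium. Player 0 contributes $K/2$. By (1) and Lemma A.1, each $i\in I$ contributes $a_i$. Hence $f(\alpha)\ge(K+1)/2$.

Conversely, suppose that no partition exists. Then every subset sum differs from $1/2$ by at least $\delta$. Take any weights, scale them so that $\lambda_2=1$, and put

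$$d=\max_s|p_{0s}-\tfrac12|.$$

Player 0 contributes at most $K/2-Kd^2$. All other values are at most 1, so the other players contribute at most 2. If $d\ge1/4$, it follows that $f(\alpha)\le K/2$.

Assume now that $d<1/4$. Then $\lambda_s=\alpha_0K(1-p_{0s})$ in both scenarios, and

$$\Bigl|1-\frac1{\lambda_1}\Bigr|=\frac{|p_{02}-p_{01}|}{1-p_{01}}\le8d .$$

Fix $i\in\{1,\dots,k\}$ and put $u=1/\alpha_i$. By (1), the effort of $i$ in scenario 1 is $g(\lambda_1u)$, where $g(x)=x(1-c_{i1}x)_+$. This function is nonnegative and 1-Lipschitz on $[0,\infty)$. If $g(\lambda_1u)>0$, then $\lambda_1u<1$, and so $|\lambda_1u-u|\le8d$. In all cases, $g(\lambda_1u)\le g(u)+8d$.

Put $\xi_i=\min\{p_{i2},|p_{i2}-a_i|\}$ and $\xi_*=p_{*2}$. By (10), player $i$ contributes at most $p_{i2}-\xi_i^2+8d$. Player $*$ contributes at most $1/K$, and $\sum_{i=1}^kp_{i2}\le\frac12+d-\xi_*$. Therefore

$$
\begin{aligned}
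f(\alpha)-\frac{K+1}2&\le-Kd^2+(8k+1)d-\xi_*-\sum_{i=1}^k\xi_i^2+\frac1K\\
&\le-\Bigl(d^2+\xi_*^2+\sum_{i=1}^k\xi_i^2\Bigr)+\frac{(8k+1)^2}{4(K-1)}+\frac1K .
\end{aligned}
\tag{11}
$$

Round each $p_{i2}$ to the nearer of $0$ and $a_i$. The result is a subset sum within $d+\xi_*+\sum_i\xi_i$ of $1/2$, so this quantity is at least $\delta$. By the Cauchy–Schwarz inequality, the bracket in (11) is at least $\delta^2/(k+2)$. The last two terms of (11) sum to at most

$$\frac{16(k+2)^2}{K-1}=\frac{\delta^2}{2(k+2)}.$$

Hence $\mathrm{OPT}\le\frac{K+1}2-\frac{\delta^2}{2(k+2)}<\frac{K+1}2$. All numbers in the construction have polynomial length, which completes the reduction. □
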